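\documentclass[]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\m}{\mathfrak m}
\newcommand{\p}{\mathfrak p}
\newcommand{\X}{\mathcal X}
\newcommand{\ann}{\operatorname{ann}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Prob}{\operatorname{Prob}}

\title{Block size and probability of success for\\ Wiedemann's algorithm modulo a prime power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a finite field, projecting the powers of a matrix to small random blocks preserves the minimal polynomial with high probability. We ask what block size $b$ is needed to preserve the ideal of annihilating polynomials over $\Z/p^k\Z$ or, more generally, over a finite local Gorenstein ring with $q^k$ elements and residue field $\F_q$. There is a threshold at $b=k$. For $b<k$ there are sparse matrices on which every projection fails. For $b=k\ge2$ the worst case probability for $n\times n$ matrices is asymptotic to an explicit constant over $\log n$. For $b>k$ the infimum of the probability over all matrices is exactly $(1-q^{1-b})\prod_{i=1}^k(1-q^{i-b})$. For chain rings with $k\ge3$ and $b\ge k$, the worst case is also found exactly in an infinite sequence of dimensions. The proofs rest on an extremal inequality: among spaces of matrices of a given dimension over a finite field, a space confined to one row or one column is the least likely to be mapped injectively by a random two-sided projection.
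\end{abstract}

\section{Introduction}

The algorithm of \citet{Wie86} and its block version \citep{Cop94} replace the sequence $\bar A=(I,A,A^2,\ldots)$ of powers of an $n\times n$ matrix by a sequence $U\bar AV=(UV,UAV,UA^2V,\ldots)$ of $b\times b$ matrices. They then look for the recurrences of the smaller sequence. For $A$ over $\F_q$ and uniformly random $U,V$, \citet{HJS16} found the exact probability that the minimal polynomial survives, and its minimum over all $n\times n$ matrices. Their result shows that a small block size serves for all fields.

The same projection can be made modulo a prime power. There the polynomials that annihilate $A$ form an ideal, the \emph{null ideal}, which need not be principal. We ask for the worst case probability that a projection preserves this ideal, and in particular whether a bounded block size still suffices.

Let $R$ be a finite local Gorenstein ring with residue field $\F_q$ and $q^k$ elements. Examples are $\Z/p^k\Z$, Galois rings and $\F_q[z]/\langle z^k\rangle$. For $A\in R^{n\times n}$, let $P_{R,b}(A)$ be the probability that $\bar A$ and $U\bar AV$ have the same annihilating polynomials, for independent uniformly random $U\in R^{b\times n}$ and $V\in R^{n\times b}$. Let $P_{R,b}(n)$ be its minimum over $A\in R^{n\times n}$. We show that $P_{R,b}(n)=0$ when $b<k$ and $n$ is large enough, and that for $b>k$
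\begin{equation}\label{eq:limit}
\inf_n P_{R,b}(n)=\lim_{n\to\infty}P_{R,b}(n)=(1-q^{1-b})\prod_{i=1}^{k}(1-q^{i-b}).
\end{equation}
At $b=k\ge2$ the worst case probability decays like $1/\log n$, with a constant that we determine. Thus each additional digit of $p$-adic precision costs one more row and column in the block. For $\Z/p^k\Z$ with $k\ge3$ and $b\ge k$ we also obtain $P_{R,b}(n)$ exactly for infinitely many $n$.

Parts of the algebraic background are known. \citet{Ris16} shows that a null ideal modulo $p^k$ is generated by $k$ polynomials. \citet{Kur98} and \citet{HNS21} compute the annihilator of a given sequence over such rings. The latter paper, which is the closest to our question, applies this to sparse matrices over truncated polynomial rings. It points out that one scalar sequence can suffice only if the quotient by the null ideal is Gorenstein. For the regular representation of a local algebra over a field, \citet{NRS17} note that the number of generic linear forms needed is the dimension of the socle. Over finite fields, \citet{HJS18} extend the sharp analysis to several invariant factors. Blackbox algorithms over local rings have also been given for Smith forms \citep{EGNS12,Gie26}. We know of no earlier determination of the worst case block size or probability over a ring that is not a field.

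We follow the plan of \citet{HJS16}: split into primary components, pass to an extension field, and let the irreducibles of small degree produce the worst case. Over a field, each component contributes a single matrix $X$ for which $UXV$ must be nonzero. Over $R$ it contributes a space of matrices, of dimension up to $k$, on which $X\mapsto UXV$ must be injective. The new step is to find the space for which this is least likely.

Section \ref{sec:defs} fixes notation. Section \ref{sec:given} treats a given matrix. Its central result is the extremal inequality, theorem \ref{thm:extremal}, and it closes with examples. The main result, theorem \ref{thm:worst}, is in section \ref{sec:worst}, followed by its limiting forms and some numerical values. Section \ref{sec:concl} lists what remains open.

\section{Definitions and null ideals}\label{sec:defs}

Throughout, $R$ is a finite commutative local ring with maximal ideal $\m$, residue field $\F_q$ and length $k$, so that $|R|=q^k$. We assume that $R$ is \emph{Gorenstein}: the ideal $\{a:\m a=0\}$ has length one. Fix a generator $\sigma$ of this ideal. If $\m=\langle\pi\rangle$ is principal, $R$ is a \emph{chain ring}, and we take $\sigma=\pi^{k-1}$.

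We use the following standard facts; see \citet[\S15]{Lam99} for the first and \citet{McD74} for the others.
\begin{enumerate}
\item Distinct ideals of $R$ have distinct annihilators.
\item A finite commutative ring is a product of local rings. In a finite local ring, a simple root of a monic polynomial modulo the maximal ideal lifts to a unique root (Hensel's lemma).
\item Let $f\in\F_q[x]$ be monic irreducible of degree $d$, with monic lift $\tilde f\in R[x]$. Then $R_f=R[z]/\langle\tilde f(z)\rangle$ is local, with maximal ideal $\m R_f$ and residue field $\F_{q^d}$.
\item A finite module over a chain ring is a direct sum of cyclic modules.
\end{enumerate}

For a sequence of matrices $S=(S_0,S_1,\ldots)$ and $g=\sum g_ix^i\in R[x]$, let $g(S)$ be the sequence with $j$-th term $\sum_ig_iS_{i+j}$. Put $\ann(S)=\{g:g(S)=0\}$. The null ideal of $A$ is $\ann(\bar A)=\{g:g(A)=0\}$, and it is contained in $\ann(U\bar AV)$. The projection \emph{preserves} the null ideal if the two are equal.

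A \emph{minimal polynomial} of $S$ is a monic member of $\ann(S)$ of least degree. It need not be unique. The next lemma explains why preservation of the whole ideal is the appropriate notion of success.

\begin{lem}\label{lem:minpoly}
Let $A\in R^{n\times n}$ and $S=U\bar AV$. The projection preserves the null ideal if and only if every minimal polynomial of $S$ annihilates $A$. Moreover, $\ann(S)$ is determined by $S_0,\ldots,S_{2n-1}$.
\end{lem}
\begin{proof}
Let $h$ be a minimal polynomial of $S$ and let $g\in\ann(S)$. Write $g=ah+r$ with $\deg r<\deg h$. Then $h+r$ is also a minimal polynomial of $S$. If $h$ and $h+r$ annihilate $A$, so does $g$. The converse is clear.

The characteristic polynomial of $A$ lies in $\ann(S)$, so $\ann(S)$ is generated in degree at most $n$. It also annihilates each $g(S)$, so $g(S)=0$ as soon as the first $n$ terms of $g(S)$ vanish.
\end{proof}

Now let $K$ be a field with $Q$ elements. We write
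\[
y=Q^{-b},\qquad [t]=\frac{Q^t-1}{Q-1},\qquad
\phi_b(t)=\prod_{i=0}^{t-1}(1-Q^{i-b}),\qquad
\eta_Q(t)=(1-y)\phi_b(t),
\]
and drop the subscripts when they are understood. Thus $\phi_b(t)$ is the probability that a uniformly random $t\times b$ matrix has rank $t$. It is nonincreasing in $t$ and vanishes for $t>b$. For $0\le j\le b$,
\begin{equation}\label{eq:eta}
\eta(j)\ge1-(1+[j])y\ge1-Q^jy,\qquad\text{and so}\qquad \eta(j+1)=\eta(j)(1-Q^jy)\le\eta(j)^2 .
\end{equation}

Let $\X$ be a linear space of matrices over $K$. We denote by $\omega(\X)$ the probability that $X\mapsto UXV$ is injective on $\X$, where $U$ has $b$ rows, $V$ has $b$ columns, and both are independent and uniformly random over $K$. This does not depend on the choice of bases, so it is defined for spaces of linear maps as well.

We say that $V$ \emph{separates} $\X$ if $XV\ne0$ for every nonzero $X\in\X$. We call $\X$ \emph{row-like} if $\X=\{cw:w\in W\}$ for a fixed nonzero column $c$ and a space $W$ of rows. We call it \emph{column-like} if its transpose is row-like.

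\section{Probability Computation for a Given Matrix}\label{sec:given}

In subsection \ref{sec:reduce} we express $P_{R,b}(A)$ as a product of factors $\omega(\X)$. In subsection \ref{sec:space} we find the least possible value of such a factor, first for projection on one side and then on both. Subsection \ref{sec:examples} gives examples.

\subsection{Reduction to Spaces of Matrices}\label{sec:reduce}

It costs nothing to allow several commuting matrices. Let $B$ be a commutative $R$-subalgebra of $R^{n\times n}$ containing $I$. Given $U$ and $V$, the set
\[
J=\{X\in B: UcXV=0\text{ for all }c\in B\}
\]
is an ideal of $B$. Let $P_{R,b}(B)$ be the probability that $J=0$. For $B=R[A]$ we have $g\in\ann(U\bar AV)$ if and only if $g(A)\in J$, so $P_{R,b}(R[A])=P_{R,b}(A)$.

Put $M=R^n$. To each maximal ideal $\p$ of $B$ attach the field $K_\p=B/\p$, of cardinality $Q_\p$, and the $K_\p$-vector spaces
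\[
E_\p=M/\p M,\qquad D_\p=\{w\in M:\p w=0\},\qquad \X_\p=\{X\in B:\p X=0\}.
\]
A member of $\X_\p$ vanishes on $\p M$ and has its image in $D_\p$. Hence $\X_\p$ is a space of $K_\p$-linear maps from $E_\p$ to $D_\p$. Its dimension $t_\p\ge1$ is the Cohen--Macaulay \emph{type} of $B$ at $\p$.

\begin{thm}\label{thm:product}
$P_{R,b}(B)=\prod_\p\omega(\X_\p)$.
\end{thm}
\begin{proof}
A nonzero ideal of $B$ contains a minimal ideal, and a minimal ideal is annihilated by some $\p$. So $J=0$ if and only if $J\cap\X_\p=0$ for all $\p$.

Since $\m$ is nilpotent, $\m B\subseteq\p$. Thus $K_\p$ is an extension of $\F_q$, and $D_\p\subseteq\sigma R^n$. A row $u\in R^{1\times n}$ defines an $\F_q$-linear form $\lambda_u$ on $\sigma R^n\cong\F_q^n$ by $uw=\sigma\lambda_u(w)$, and $\lambda_u$ is uniformly random when $u$ is. The restriction of $\lambda_u$ to $D_\p$ equals $\Tr_{K_\p/\F_q}\circ\, u_\p$ for a unique $K_\p$-linear form $u_\p$ on $D_\p$. The sum of the $D_\p$ is direct, so the $u_\p$ are independent and uniformly random. By the Chinese remainder theorem, the same holds for the images $v_\p\in E_\p$ of a uniformly random $v\in M$.

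For $X\in\X_\p$ and $c\in B$ we have
\[
ucXv=\sigma\Tr_{K_\p/\F_q}\bigl((c\bmod\p)\cdot u_\p Xv_\p\bigr).
\]
This vanishes for all $c$ exactly when $u_\p Xv_\p=0$. Apply this to all rows of $U$ and columns of $V$. The events $J\cap\X_\p=0$ are then seen to be independent, with probabilities $\omega(\X_\p)$.
\end{proof}

\begin{lem}\label{lem:type}
Each maximal ideal of $B=R[A]$ has the form $\p=\langle\m,\tilde f(A)\rangle$, where $f$ is an irreducible factor of the characteristic polynomial of $A$ modulo $\m$. We have $Q_\p=q^{\deg f}$ and $t_\p\le k$.
\end{lem}
\begin{proof}
The maximal ideals of $R[x]$ are the ideals $\langle\m,\tilde f\rangle$, so the first assertions follow from the Cayley--Hamilton theorem. The space $\X_\p$ lies in the kernel of multiplication by $\tilde f(A)$ on the finite ring $B$. This kernel has the same cardinality as the cokernel $B/\tilde f(A)B$, which is a quotient of $R_f$. Hence $Q_\p^{t_\p}\le|R_f|=Q_\p^k$.
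\end{proof}

We say that $\p$ \emph{belongs to} $f$. Over a field the lemma gives $t_\p=1$, and theorem \ref{thm:product} becomes the product formula of \citet[theorem 16]{HJS16}.

\subsection{Probability for a Space of Matrices}\label{sec:space}

In this subsection all matrices are over a field $K$ with $Q$ elements.

\subsubsection{Projection on One Side}

The probability that $V$ separates $\X$ is a quantity of the kind counted by the critical theorem for rank-metric codes \citep{AB23}. We need inequalities for it, and we need them for columns that are not quite uniform. Call random columns $v_1,\ldots,v_b$ \emph{spread} if, conditionally on $v_1,\ldots,v_{j-1}$, the column $v_j$ lies in any given linear hyperplane with probability at most $1/Q$. Independent uniform columns are spread.

\begin{lem}\label{lem:spread}
If $\dim\X=t$ and the $b$ columns of $V$ are spread, then $V$ separates $\X$ with probability at least $\phi_b(t)$.
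\end{lem}
\begin{proof}
We use induction on $b$. The cases $b=0$ and $t=0$ are trivial. Let $j$ be the dimension of $\{X\in\X:Xv_1=0\}$. By induction, the probability in question is at least $\mathbb E\,\phi_{b-1}(j)$. Each nonzero $X$ has $Xv_1=0$ with probability at most $1/Q$, so
\[
\mathbb E\,Q^j\le1+\frac{Q^t-1}{Q}=(1-Q^{-t})\,Q^{t-1}+Q^{-t}\,Q^t .
\]
Let $\psi$ be the piecewise linear function on $[1,\infty)$ with $\psi(Q^i)=\phi_{b-1}(i)$ for $i\ge0$. Its slope between $Q^i$ and $Q^{i+1}$ is $-Q^{1-b}\phi_{b-1}(i)/(Q-1)$. Therefore $\psi$ is nonincreasing and convex. By Jensen's inequality,
\[
\mathbb E\,\phi_{b-1}(j)\ge(1-Q^{-t})\phi_{b-1}(t-1)+Q^{-t}\phi_{b-1}(t)
=(1-Q^{-b})\phi_{b-1}(t-1)=\phi_b(t).\qedhere
\]
\end{proof}

From now on $V$ is uniformly random.

\begin{lem}\label{lem:both}
Let $W$ be a space of rows of dimension $r\le b$, and let $\dim\X=t$. Then $V$ separates both $W$ and $\X$ with probability at least $\phi(r)\phi(t)$.
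\end{lem}
\begin{proof}
The event $F$ that $V$ separates $W$ has probability $\phi(r)$. By lemma \ref{lem:spread}, it is enough to show that the columns of $V$ are spread conditionally on $F$.

Fix $v_1,\ldots,v_{j-1}$ compatible with $F$. Let $W'$ be the subspace of $W$ that annihilates these columns, let $r'=\dim W'$, and let $Z=\{v:W'v=0\}$. Given $v_j$ as well, the probability of $F$ is $\phi_{b-j}(r')$ if $v_j\in Z$, and $\phi_{b-j}(r'-1)\ge\phi_{b-j}(r')$ otherwise. So the conditional law of $v_j$ has a mass function $a_1-a_2\mathbf 1_Z$ with $a_2\ge0$. A hyperplane contains exactly the fraction $1/Q$ of all columns, and at least the fraction $1/Q$ of $Z$. Its mass is therefore at most $1/Q$.
\end{proof}

Row-like spaces attain the bound of lemma \ref{lem:spread}. All other spaces do better.

\begin{lem}\label{lem:second}
If $2\le t=\dim\X\le b$ and $\X$ is not row-like, then $V$ separates $\X$ with probability at least $\eta(t-1)$.
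\end{lem}
\begin{proof}
Suppose first that for some row $\lambda$ the space $\lambda\X$ has dimension $r$ with $0<r<t$. Then $\X_0=\{X\in\X:\lambda X=0\}$ has dimension $t-r$. If $V$ separates $\lambda\X$ and $\X_0$, it separates $\X$. By lemma \ref{lem:both} this has probability at least
\[
\phi(r)\phi(t-r)\ge\phi(1)\phi(t-1)=\eta(t-1).
\]
The inequality compares the factors $1-Q^iy$ for $1\le i\le r-1$ with those for $t-r\le i\le t-2$.

Otherwise each $\lambda$ annihilates either all of $\X$ or no nonzero member of $\X$. All nonzero members then have the same column space. As $\X$ is not row-like, they have rank at least two, and each satisfies $XV=0$ with probability at most $y^2$. There are $[t]$ of them up to scalars. So $V$ fails to separate $\X$ with probability at most $[t]y^2\le y$, and $1-y\ge\eta(t-1)$.
\end{proof}

\subsubsection{Projection on Both Sides}

Two applications of lemma \ref{lem:spread} give $\omega(\X)\ge\phi(t)^2$. This is not sharp for $2\le t\le b$, because a space cannot be extremal for both sides. The difficulty is that $\X V$ may be column-like when $\X$ is not. The next lemma accounts for this.

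\begin{lem}\label{lem:two}
Let $2\le t=\dim\X\le b$. Let $W_0$ be the sum of the row spaces of the members of $\X$, and let $\rho=\dim W_0$. Put
\[
\beta=\Prob(V\text{ separates }\X),\qquad
\tau=\Prob(V\text{ separates }\X\text{ and }\dim W_0V=1).
\]
Then $\tau/(1-y)\le[\rho]y^{\rho-1}$ and $\omega(\X)\ge\eta(t-1)\,\Gamma$, where
\[
\Gamma=\beta-(Q^{t-1}-1)\,y\,\frac{\tau}{1-y}=(\beta-\tau)+(1-Q^{t-1}y)\frac{\tau}{1-y}.
\]
\end{lem}
\begin{proof}
A uniformly random $\rho\times b$ matrix has rank one with probability $[\rho](1-y)y^{\rho-1}$, which bounds $\tau$. If $V$ separates $\X$, then $\X V$ has dimension $t$, and it is column-like exactly when $\dim W_0V=1$. Apply the transposes of lemmas \ref{lem:spread} and \ref{lem:second} to $U$ and $\X V$. This gives
\[
\omega(\X)\ge(\beta-\tau)\eta(t-1)+\tau\phi(t)=\eta(t-1)\,\Gamma.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:extremal}
Every space $\X$ of matrices of dimension $t\ge1$ over a field with $Q$ elements satisfies
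\[
\omega(\X)\ge\eta_Q(t)=(1-Q^{-b})\prod_{i=0}^{t-1}(1-Q^{i-b}).
\]
Equality holds if $\X$ is row-like or column-like.
\end{thm}
\begin{proof}
If $\X=\{cw:w\in W\}$, the map $cw\mapsto(Uc)(wV)$ is injective exactly when $Uc\ne0$ and $V$ separates $W$. This has probability $\eta(t)$. The column-like case is symmetric.

The inequality is trivial for $t>b$. For $t=1$ it follows from two applications of lemma \ref{lem:spread}. So let $2\le t\le b$, and let $\X$ be neither row-like nor column-like. In the notation of lemma \ref{lem:two} we have $\rho\ge2$, and $\beta\ge\eta(t-1)$ by lemma \ref{lem:second}. It suffices to prove
\begin{equation}\label{eq:goal}
\Gamma\ge1-Q^{t-1}y .
\end{equation}

\emph{Case $\rho=2$.} If $V$ separates $W_0$, it separates $\X$. Hence $\beta-\tau=\phi(2)$. For $t\ge3$, \eqref{eq:eta} gives $\Gamma\ge\phi(2)\ge1-Q^2y$, which implies \eqref{eq:goal}. For $t=2$ we have
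\[
\tau\ge(1-y)^2-\phi(2)=(Q-1)y(1-y),
\]
and therefore $\Gamma\ge(1-Qy)(1+(Q-2)y)\ge1-Qy$.

\emph{Case $\rho\ge3$.} Since $y\le Q^{-2}$ and $[\rho+1]\le(Q+1)[\rho]$, the quantity $[\rho]y^{\rho-1}$ decreases with $\rho$. Thus
\[
\Gamma\ge\beta-(Q^{t-1}-1)[3]y^3 .
\]
Let $t\ge3$. By \eqref{eq:eta},
\[
\beta\ge\eta(t-2)(1-Q^{t-2}y)\ge(1-Q^{t-2}y)^2\ge1-Q^{t-1}y+Q^{2t-4}y^2 .
\]
Also $[3]y\le1$, so $(Q^{t-1}-1)[3]y^3\le Q^{t-1}y^2\le Q^{2t-4}y^2$. This proves \eqref{eq:goal}.

Finally let $t=2$. Two independent members of rank one would force $\rho\le2$. So at most one of the $Q+1$ lines of $\X$ consists of matrices of rank one, and $\beta\ge1-y-Qy^2$. Then
\[
\Gamma\ge1-y\bigl(1+Qy+(Q^3-1)y^2\bigr)\ge1-y(1+2/Q)\ge1-Qy.\qedhere
\]
\end{proof}

We can now bound the probability of success in terms of the structure of the algebra alone.

\begin{thm}\label{thm:given}
For every commutative $R$-subalgebra $B$ of $R^{n\times n}$ containing $I$,
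\[
P_{R,b}(B)\ge\prod_\p\eta_{Q_\p}(t_\p),
\]
with equality if $R^n$ is a cyclic $B$-module.
\end{thm}
\begin{proof}
Combine theorems \ref{thm:product} and \ref{thm:extremal}. In the cyclic case each $E_\p$ has dimension one, so each $\X_\p$ is column-like.
\end{proof}

This has content even for $R=\F_q$. Among all faithful matrix representations of a finite commutative $\F_q$-algebra, the regular representation has the smallest probability of success, for every block size.

\subsection{Examples}\label{sec:examples}

Take $R=\Z/p^2\Z$ and $y=p^{-b}$, and consider
\[
A_1=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
A_2=\begin{pmatrix}0&0\\0&p\end{pmatrix},\qquad
A_3=\begin{pmatrix}0&0&0\\1&0&0\\0&p&0\end{pmatrix}.
\]
The null ideals are $\langle x^2\rangle$, $\langle x^2,px\rangle$ and $\langle x^3,px^2\rangle$. Each algebra has one maximal ideal. The space $\X$ is spanned by $pA_1$ in the first case, by $pI$ and $A_2$ in the second, and by $pA_3$ and $A_3^2$ in the third. The first and third spaces are column-like.

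The second space consists of the diagonal $2\times2$ matrices over $\F_p$. For it, success means that $u_1v_1^T$ and $u_2v_2^T$ are linearly independent, for four random vectors in $\F_p^b$. All four vectors must be nonzero, and the pairs $u_1,u_2$ and $v_1,v_2$ must not both be proportional. This has probability $(1-y)^4-(1-y)^2(p-1)^2y^2$. Hence
\begin{align*}
P_{R,b}(A_1)&=(1-y)^2,\\
P_{R,b}(A_2)&=(1-y)^2(1-py)(1+(p-2)y),\\
P_{R,b}(A_3)&=(1-y)^2(1-py).
\end{align*}

\begin{table}[ht]
\centering
\caption{$P_{R,b}(A_i)$ for $R=\Z/9\Z$}\label{tab:examples}
\begin{tabular}{|c||c|c|c|c|}
\hline
 & $b=1$ & $b=2$ & $b=3$ & $b=4$\\ \hline
$A_1$ & 0.444 & 0.790 & 0.927 & 0.975\\
$A_2$ & 0 & 0.585 & 0.855 & 0.951\\
$A_3$ & 0 & 0.527 & 0.824 & 0.939\\ \hline
\end{tabular}
\end{table}

Table \ref{tab:examples} gives values for $p=3$. Both $A_2$ and $A_3$ have type two, and scalar projection always fails on them. For $p=2$ their probabilities coincide. So the diagonal matrices over $\F_2$ also attain the bound of theorem \ref{thm:extremal}, although they are neither row-like nor column-like.

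\section{Probability Bounds for Arbitrary Matrices}\label{sec:worst}

By lemma \ref{lem:type} and theorem \ref{thm:extremal}, no component can be worse than a column-like space of dimension $k$. We first show that such a space occurs for every irreducible $f$. We then show, for chain rings, that smaller components cannot do as much harm in proportion to their size. Put
\[
\nu=k+1\ \text{ if $R$ is a chain ring},\qquad \nu=k(k+3)/2\ \text{ otherwise}.
\]

\begin{lem}\label{lem:nilpotent}
There are a strictly lower triangular $T\in R^{\nu\times\nu}$ with fewer than $\nu$ nonzero entries, distinct standard basis vectors $w_1,\ldots,w_k$, and polynomials $g_1,\ldots,g_k\in xR[x]$ such that
\[
g_i(T)=\sigma w_ie_*^T\qquad\text{and}\qquad Tw_i\in\m R^\nu\qquad(1\le i\le k).
\]
Here $e_*$ is the first standard basis vector.
\end{lem}
\begin{proof}
For a chain ring, name the basis $e_0,\ldots,e_k$ and set
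\begin{equation}\label{eq:shift}
Te_0=e_1,\qquad Te_j=\pi e_{j+1}\quad(1\le j<k),\qquad Te_k=0 .
\end{equation}
Then $T^ie_0=\pi^{i-1}e_i$, while $T^ie_j\in\pi^iR^\nu$ for $j\ge1$. Take $w_i=e_i$ and $g_i=\pi^{k-i}x^i$.

In general, take a composition series $0=\mathfrak b_0\subset\cdots\subset\mathfrak b_k=R$, with $\mathfrak b_i=\mathfrak b_{i-1}+Rc_i$. Choose $a_i$ that annihilates $\mathfrak b_{i-1}$ but not $\mathfrak b_i$. Then $a_ic_j=0$ for $j<i$, and $a_ic_i\ne0$. Since $\m c_i\subseteq\mathfrak b_{i-1}$, we have $\m a_ic_i=0$. After multiplying $a_i$ by a unit we may assume $a_ic_i=\sigma$.

Use a basis consisting of $e_1,\ldots,e_k$, followed by vectors $e_{j,s}$ for $j,s\ge1$ and $j+s\le k+1$. Interpret $e_{j,s}$ as zero when $j+s>k+1$. Set
\[
Te_r=e_{r+1}\quad(r<k),\qquad Te_k=\sum_{j=1}^kc_je_{j,1},\qquad Te_{j,s}=e_{j,s+1}.
\]
For $1\le i\le k$ the matrix $T^{2k-i}$ annihilates every $e_{j,s}$, and
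\[
T^{2k-i}e_r=\sum_{j\le i-r+1}c_je_{j,k-i+r}.
\]
After multiplication by $a_i$, this is zero for $r\ge2$ and is $\sigma e_{i,k+1-i}$ for $r=1$. Take $w_i=e_{i,k+1-i}$ and $g_i=a_ix^{2k-i}$.
\end{proof}

\begin{lem}\label{lem:realize}
Let $f\in\F_q[x]$ be monic irreducible of degree $d$, and let $\ell\ge\nu$. There is a matrix $T_f$ of order $d\ell$ over $R$ such that $R[T_f]$ is local, its maximal ideal belongs to $f$, and $P_{R,b}(T_f)=\eta_{q^d}(k)$ for all $b$.
\end{lem}
\begin{proof}
Pad $T$ with zeros to order $\ell$. The identities of lemma \ref{lem:nilpotent} persist, because the $g_i$ have no constant term. Let $T_f=zI+T$ act on $M=R_f^\ell\cong R^{d\ell}$.

The ring $R_f[T]$ is finite and local, with maximal ideal $\langle\m,T\rangle$. Its subring $B=R[T_f]$ is therefore local, and the maximal ideal $\p$ of $B$ belongs to $f$ because $\tilde f(T_f)$ is nilpotent. By Hensel's lemma, $\tilde f$ has a root in $B$ congruent to $T_f$. By uniqueness of such a root in $R_f[T]$, it is $zI$. Hence $B=R_f[T]$ and $\p=\langle\m,T\rangle$.

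The $k$ matrices $\sigma w_ie_*^T$ lie in $B$, are annihilated by $\m$ and $T$, and are independent over $K_\p=R_f/\m R_f$. By lemma \ref{lem:type} they form a basis of $\X_\p$. The first row of $T$ is zero, so $v\mapsto e_*^Tv\bmod\m R_f$ is a linear form on $E_\p$. Every member of $\X_\p$ factors through this form. Thus $\X_\p$ is column-like, and theorems \ref{thm:product} and \ref{thm:extremal} apply.
\end{proof}

For any $A$, the decomposition of $R[A]$ into local rings splits $R^n$ into \emph{primary components}, one for each maximal ideal. They are direct summands of $R^n$, hence free.

\begin{lem}\label{lem:small}
Let $R$ be a chain ring and let $b\ge k\ge3$. Let $\p$ be a maximal ideal of $R[A]$ belonging to $f$, of degree $d$, and let its primary component have rank $dr$ over $R$. Then
\[
\omega(\X_\p)\ge\eta_{q^d}(k)^{\min(1,\;r/(k+1))}.
\]
\end{lem}
\begin{proof}
Replace $B=R[A]$ by its local factor at $\p$, and $M$ by the primary component. This does not change $\X=\X_\p$. Write $K=K_\p$, $Q=q^d$ and $t=\dim\X$. If $r\ge k+1$, use $t\le k$ and theorem \ref{thm:extremal}. Assume from now on that $r\le k$.

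Hensel's lemma gives a root $\zeta\in B$ of $\tilde f$ with $A-\zeta\in\p$. This makes $B$ an algebra over the chain ring $R_f$, and $\p=\langle\pi,A-\zeta\rangle$. The module $M$ is a direct sum of modules $R_f/\langle\pi^j\rangle$. It is free over $R$, so it is free over $R_f$, of rank $r$. By the Cayley--Hamilton theorem, $B$ is spanned over $R_f$ by the powers $(A-\zeta)^j$ with $j<r$.

Let $\mu$ be the least number of generators of the $R_f$-module $B$. The space $\X$ lies in $\{X\in B:\pi X=0\}$, which has cardinality $|B/\pi B|=Q^\mu$. Hence $t\le\mu\le r$.

If $t\le k-1$, then theorem \ref{thm:extremal} and \eqref{eq:eta} give $\omega(\X)\ge\eta(t)\ge\eta(k)^{2^{t-k}}$. This suffices: $2^t/t\le2^{k-1}/(k-1)\le2^k/(k+1)$, so $2^{t-k}\le r/(k+1)$.

There remains the case $t=\mu=r=k$. Now $\X=\{X\in B:\pi X=0\}$, which contains $\pi^{k-1}I$. So $\pi^{k-1}(A-\zeta)=0$, and $A-\zeta=\pi C$ for some $C\in R_f^{k\times k}$. Let $C_0=C\bmod\pi$, with minimal polynomial $\chi\in K[x]$. If $\deg\chi<k$, then $(\pi C)^{k-1}$ is an $R_f$-combination of lower powers of $\pi C$, contrary to $\mu=k$. So $\deg\chi=k$, and the elements
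\[
\pi^{k-1}C^j=\pi^{k-1-j}(A-\zeta)^j\qquad(0\le j<k)
\]
form a basis of $\X$. Identify $E_\p=M/\pi M$ and $D_\p=\pi^{k-1}M$ with $K^k$. Then $\X=K[C_0]$.

We apply lemma \ref{lem:two}, with $\rho=t=k$. As a $K[x]$-module, $K^k$ is isomorphic to $K[x]/\langle\chi\rangle$. So $V$ separates $\X$ exactly when no irreducible factor of $\chi$ divides all columns of $V$. With $\theta$ running over monic irreducibles of $K[x]$,
\[
\beta=\prod_{\theta\mid\chi}(1-y^{\deg\theta})\ge\prod_{\theta}(1-y^{\deg\theta})=1-Qy .
\]
The last equality is the Euler product for $K[x]$. Further,
\[
\beta-\Gamma\le(Q^{k-1}-1)[k]y^k\le(Q^{k-1}y)([k]y)\,y^{k-2}\le y/2 .
\]
We claim that $\Gamma\ge(1-Q^{k-1}y)^{1/2}$. We have $\Gamma\ge1-(Q+\frac12)y>0$, so $\Gamma^2\ge1-(2Q+1)y$. This proves the claim unless $(Q,k)=(2,3)$. In that case $\chi$ is a cubic over $\F_2$ and has at most two distinct irreducible factors, so $\beta\ge(1-y)^2$. Since $y\le1/8$,
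\[
\Gamma\ge(1-y)^2-21y^3\ge1-2y-2y^2>0,\qquad\Gamma^2\ge1-4y+8y^3+4y^4\ge1-4y .
\]
The claim follows. Using \eqref{eq:eta} once more,
\[
\omega(\X)\ge\eta(k-1)\,\Gamma\ge\bigl(\eta(k-1)\eta(k)\bigr)^{1/2}\ge\eta(k)^{3/4}\ge\eta(k)^{k/(k+1)}.\qedhere
\]
\end{proof}

List the monic irreducibles of $\F_q[x]$ as $f_1=x,f_2,f_3,\ldots$, with nondecreasing degrees $d_1,d_2,\ldots$. Put
\[
N_s=d_1+\cdots+d_s,\qquad
h_i=\eta_{q^{d_i}}(k)=(1-q^{-d_ib})\prod_{j=0}^{k-1}\bigl(1-q^{d_i(j-b)}\bigr).
\]
For real $N\ge1$, let $s(N)$ be the largest $s$ with $N_s\le N$, and let $\Pi(N)=h_1h_2\cdots h_{s(N)}$.

\begin{thm}\label{thm:worst}
Let $R$ be a finite local Gorenstein ring of length $k$ with residue field $\F_q$.
\begin{enumerate}
\item If $b<k$ and $n\ge\nu$, then $P_{R,b}(n)=0$.
\item If $b\ge k$, then $P_{R,b}(n)\ge\Pi(n)$ for all $n$, and $P_{R,b}(n)\le\Pi(n/\nu)$ for $n\ge\nu$.
\item Let $R$ be a chain ring, $b\ge k\ge3$ and $n\ge k+1$. Put $N=n/(k+1)$, $s=s(N)$ and $\alpha=(N-N_s)/d_{s+1}$, so that $0\le\alpha<1$. Then
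\[
h_1\cdots h_s\,h_{s+1}^{\alpha}\le P_{R,b}(n)\le h_1\cdots h_s .
\]
In particular $P_{R,b}\bigl((k+1)N_s\bigr)=h_1\cdots h_s$ for every $s\ge1$.
\end{enumerate}
\end{thm}
\begin{proof}
Part 1 is lemma \ref{lem:realize} with $f=x$ and $\ell=n$, since $\eta_q(k)=0$ for $b<k$.

For the upper bounds in parts 2 and 3, let $s=s(n/\nu)$ and $A=T_{f_1}\oplus\cdots\oplus T_{f_s}$. Take $\ell=\nu$ in all summands but the first, and choose $\ell$ in the first so that $A$ has order $n$. The null ideals of the summands are pairwise comaximal, so the summands are the primary components of $A$. By theorem \ref{thm:product}, $P_{R,b}(A)=h_1\cdots h_s$.

Now let $A\in R^{n\times n}$ be arbitrary. Let $\mathcal I$ be the set of $i$ such that a maximal ideal of $R[A]$ belongs to $f_i$. By lemma \ref{lem:type} and theorem \ref{thm:given}, $P_{R,b}(A)\ge\prod_{i\in\mathcal I}h_i$. Also $\sum_{i\in\mathcal I}d_i\le n$, so $|\mathcal I|\le s(n)$. Since $0<h_1\le h_2\le\cdots<1$, the product is at least $\Pi(n)$. This completes part 2.

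In part 3, lemma \ref{lem:small} gives $P_{R,b}(A)\ge\prod_ih_i^{\alpha_i}$ with $0\le\alpha_i\le1$ and $\sum_i\alpha_id_i\le N$. The ratios $(-\log h_i)/d_i$ are nonincreasing in $i$. Under these constraints $\sum_i\alpha_i(-\log h_i)$ is therefore largest when $\alpha_1=\cdots=\alpha_s=1$, $\alpha_{s+1}=\alpha$, and the other exponents vanish.
\end{proof}

For $k=1$ the lower bound $\Pi(n)$ is the exact worst case of \citet[theorem 20]{HJS16}. Part 3 does not extend to $k=2$. Over $\Z/4\Z$ with $b\ge2$ and $y=2^{-b}$, it would give $(1-y)^2(1-2y)$ for $n=3$. By subsection \ref{sec:examples}, the matrix $\operatorname{diag}(0,2,1)$ has the smaller probability $(1-y)^4(1-2y)$.

\subsection{Limits and Approximations}

As $n$ grows, the two bounds in part 2 of theorem \ref{thm:worst} come together.

\begin{cor}\label{cor:limit}
Fix $R$ and $b$, with $R$ as in theorem \ref{thm:worst}.
\begin{enumerate}
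\item Let $b>k$ and put $P_\infty=(1-q^{1-b})\prod_{i=1}^k(1-q^{i-b})$. Then $P_{R,b}(n)\ge P_\infty$ for all $n$, and $P_{R,b}(n)=P_\infty+O(n^{k-b})$. Moreover
\[
q^{k-b}\le1-P_\infty\le2q^{k-b}.
\]
\item Let $b=k\ge2$, and let $\gamma$ be Euler's constant. As $n\to\infty$,
\[
P_{R,k}(n)\sim\frac{e^{-\gamma}}{\log_qn}\,(1-q^{1-k})\prod_{j=1}^{k-1}(1-q^{-j}).
\]
\end{enumerate}
\end{cor}
\begin{proof}
For integers $a\ge2$, the Euler product for $\F_q[x]$ gives $\prod_i(1-q^{-ad_i})=1-q^{1-a}$. Let $m=d_{s(N)+1}$ be the degree of the first irreducible omitted from $\Pi(N)$. The degrees of the monic irreducibles whose degree divides $d$ sum to $q^d$. Hence $q^{m-1}\le N<2q^m$.

If $b>k$, the Euler products give $\prod_ih_i=P_\infty$. Furthermore
\[
0\le\Pi(N)-P_\infty\le\sum_{i>s(N)}(1-h_i)\le\sum_{d\ge m}q^d(k+1)q^{d(k-1-b)}=O(N^{k-b}).
\]
Apply this with $N=n$ and $N=n/\nu$. The factor with $i=k$ shows that $1-P_\infty\ge q^{k-b}$. In the other direction,
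\[
1-P_\infty\le q^{k-b}\Bigl(q^{1-k}+\sum_{j=0}^{k-1}q^{-j}\Bigr)\le2q^{k-b}.
\]

If $b=k\ge2$, then $h_i=(1-q^{-kd_i})\prod_{a=1}^k(1-q^{-ad_i})$. The factors other than $1-q^{-d_i}$ have convergent products over $i$, with total value $(1-q^{1-k})\prod_{j=1}^{k-1}(1-q^{-j})$. Mertens' theorem for $\F_q[x]$ \citep{Ros99} states that $\prod_{d_i\le m}(1-q^{-d_i})\sim e^{-\gamma}/m$. Since $m=\log_qN+O(1)$, both $\Pi(n)$ and $\Pi(n/\nu)$ have the stated asymptotic form.
\end{proof}

Part 1 proves \eqref{eq:limit}. It shows that $b=k+\lceil\log_q(2/\varepsilon)\rceil$ makes the probability of failure at most $\varepsilon<1$ for every matrix. No $b<k+\log_q(1/\varepsilon)$ has this property. By lemma \ref{lem:minpoly}, the terms needed are obtained from $(2n-1)b$ products of $A$ with vectors.

When the residue field is large, only linear irreducibles enter. For a chain ring with $b\ge k\ge3$, and $n$ a multiple of $k+1$ with $n\le(k+1)q$, part 3 of theorem \ref{thm:worst} reads
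\[
P_{R,b}(n)=\Bigl((1-q^{-b})\prod_{i=0}^{k-1}(1-q^{i-b})\Bigr)^{n/(k+1)}.
\]

\subsection{Numerical Values and Comparison with the Field Case}

Table \ref{tab:limit} lists $P_\infty$ for $\Z/2^k\Z$. The values depend mainly on the excess $b-k$.

\begin{table}[ht]
\centering
\caption{Infimum of $P_{R,b}(A)$ over all square matrices, $R=\Z/2^k\Z$}\label{tab:limit}
\begin{tabular}{|c||c|c|c|c|}
\hline
 & $b=k+1$ & $b=k+2$ & $b=k+3$ & $b=k+5$\\ \hline
$k=1$ & 0.2500 & 0.5625 & 0.7656 & 0.9385\\
$k=2$ & 0.2813 & 0.5742 & 0.7690 & 0.9387\\
$k=64$ & 0.2888 & 0.5776 & 0.7701 & 0.9388\\ \hline
\end{tabular}
\end{table}

\citet{HJS16} found that block size 22 keeps the probability of failure below $10^{-6}$ over every finite field, for dimensions up to $10^8$ and beyond. By corollary \ref{cor:limit}, block size $k+21$ does so for every ring considered here and every dimension. For arithmetic modulo $2^{64}$, the least block size with this guarantee is exactly 85. With block size 63, every projection fails on the $65\times65$ matrix \eqref{eq:shift}.

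Over a field, increasing $q$ makes scalar projection reliable for matrices of a given order. Over a chain ring with $b<k$ it does not help, even if only the degree of a minimal polynomial is wanted. Let $T$ be the matrix \eqref{eq:shift}. Its minimal polynomials have degree $k+1$, since $T^je_0$ is a nonzero multiple of $e_j$ for $j\le k$. Let $U_0\in\F_q^{b\times k}$ consist of the columns of $U$ indexed by $1,\ldots,k$, reduced modulo $\pi$.

Suppose that $U_0a=0$ for a vector $a$ with $a_k=1$. Lift $a$ to $R^k$, keeping $a_k=1$, and put $g=\sum_ia_i\pi^{k-i}x^i$. Then $g$ is monic of degree $k$ and $Ug(T)=0$, so $g$ annihilates $U\bar TV$. Such a vector $a$ exists unless $(0,\ldots,0,1)$ lies in the row space of $U_0$. By symmetry among nonzero rows, that has probability at most $(q^b-1)/(q^k-1)$. Hence the projection gives the correct degree with probability less than $q^{b-k}$.

\section{Conclusion}\label{sec:concl}

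Over a finite local Gorenstein ring, the block size needed to preserve null ideals is governed by the length of the ring. Theorem \ref{thm:given} bounds the probability of success in terms of the types of $R[A]$. Theorem \ref{thm:worst} and corollary \ref{cor:limit} give the threshold $b=k$ and the sharp behavior at and above it for large dimension. Probabilities multiply over a direct product of rings, so the lower bounds apply to any modulus through its prime power factors.

Some questions remain. We have the exact worst case in a given dimension, for $b\ge k\ge2$, only for chain rings with $k\ge3$ and the dimensions $(k+1)N_s$. We have not treated local rings that are not Gorenstein, for which theorem \ref{thm:product} would involve tuples of matrices. Finally, the matrices of lemma \ref{lem:realize} rely on an asymmetry between rows and columns. It would be interesting to know how much smaller the threshold is for symmetric matrices.

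\end{document}
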